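# Approximation scheme for the min-max partitioning problem with a non-tight matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of partitioning a weighted matroid into $m$ independent sets so that the heaviest set is as light as possible. The best known ratio for general matroids is $2-1/m$. We give a randomized polynomial-time approximation scheme for arbitrary matroids, provided that the instance has a fixed margin $\delta>0$, that is, $|S|\le(1-\delta)m\,r(S)+m$ for every set $S$. This covers all matroids of bounded rank and, for any matroid, every $m$ that exceeds the least feasible value by a fixed factor. No extra sets are used. The main tool is an exchange theorem for partitions into independent sets of bounded size with boundedly many colours. For bounded rank and for gammoids, we obtain schemes for both the min-max and the max-min objective with no further assumption. General matroids without a margin remain open.

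**Key words:** Matroid partition, Approximation scheme, Exchange algorithm, Worst ratio

## INTRODUCTION

A partitioning problem asks for a division of a finite set $E$ into $m$ subsets that optimizes a given objective. If each element $e$ has a weight $w(e)\ge0$, the bottleneck objective of a partition $I_1,\dots,I_m$ is
$$\max\{w(I_i): i=1,\dots,m\}.\tag{1}$$
Minimizing Eq.(1) is makespan scheduling on identical machines. This problem is strongly NP-hard (Garey and Johnson, 1979) and has a polynomial-time approximation scheme, or PTAS (Hochbaum and Shmoys, 1987).

If every subset must be independent in a given matroid, we obtain the min-max partitioning problem with matroid constraint (MMP) of Wu and Yao (2008). Approximation schemes are known for a cardinality bound (Chen *et al*., 2016) and for bag constraints (Das and Wiese, 2017). For a general matroid of rank $r$, Wu and Yao proved the ratio $\max\{2-1/m,\ rm/(r+m-1),\ m/2\}$ and proposed the max-min version as an open problem. Building on Akrami *et al*. (2025), Bérczi *et al*. (2026) obtained $2-1/m$, the best ratio known to us.

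In this paper we show that MMP has a randomized PTAS for every matroid, as soon as Edmonds' feasibility condition holds with a fixed margin on sets of large rank. For example, the scheme applies to every graph of arboricity at most $0.99m$ that is to be split into $m$ forests. Ordinary makespan scheduling has such a margin, so a fully polynomial scheme cannot be expected.

The difficulty is to use exactly $m$ sets. Even in rank three, parity obstructions give the configuration linear program a gap of at least $4/3$ for arbitrarily large $m$. We overcome them with an exact exchange theorem. It states that a partition into independent sets of bounded size, with boundedly many colours and costs determined by the colours, is optimal unless a bounded number of its sets can be improved.

Three earlier results are close to this theorem in spirit. Lasoń (2021) connected large uncoloured families of bases of fixed rank by exchanges. Eisenbrand *et al*. (2024) proved proximity results for a single basis under linear constraints. Our use of the Steinitz lemma follows Eisenbrand and Weismantel (2020). We also borrow the idea of reserving sets for leftover elements from the absorbing method of extremal combinatorics.

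Section 2 describes the problem and the algorithm. Section 3 proves the exchange theorem, estimates the worst ratio, and treats both objectives for bounded rank and for gammoids.

## PROBLEM DESCRIPTION AND ALGORITHMS

Let $M$ be a matroid on $E$, given by an independence oracle, with rank function $r$ and closure $\sigma$. Let $n=|E|\ge m$. The weights are nonnegative rationals, not all zero. We allow empty subsets, since they can be filled by splitting other subsets. By Edmonds (1965), a feasible partition exists if and only if $|S|\le m\,r(S)$ for all $S\subseteq E$. We assume this throughout and denote the optimal value by $C^*$.

For $0<\delta<1$, the instance **has margin $\delta$** if
$$|S|\le(1-\delta)m\,r(S)+m\qquad\text{for all }S\subseteq E.\tag{2}$$
This holds if $E$ can be partitioned into at most $(1-\delta)m$ independent sets. It also always holds with $\delta=1/(r(E)+1)$.

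We write $Q(M)$ for the independence polytope, $\mathbf 1_S$ for the incidence vector of $S$, and $w(x)=\sum_e w(e)x(e)$. Standard facts on matroid union, polymatroids and submodular minimization are taken from Schrijver (2003). We use two recent results.

**(T1)** (Bérczi *et al*., 2026, Theorems 1, 5 and 6) If a matroid on $Y$ can be partitioned into $k$ independent sets, then in polynomial time one can find such a partition in which every set weighs at most $w(Y)/k+\max_{e\in Y}w(e)$.

**(T2)** (Arndt *et al*., 2026, Theorem 1.6) Suppose that each of two matroids on $Y$ can be partitioned into $k$ independent sets, where $k\ge C\xi^{-5}\log(|Y|+k)$ for an absolute constant $C$. Then a randomized polynomial-time algorithm finds, with high probability, a partition into at most $(1+\xi)k$ common independent sets.

In the cited form of (T2), $k$ is the larger covering number. Adding $k$ new elements, mutually parallel in both matroids, gives the form above.

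Next we define our exchanges. Let $V\subseteq E$ be coloured with $d$ colours.

- An **$s$-partition** of $V$ is a partition into independent, possibly empty, sets of size at most $s$.
- The **type** of a set is its multiset of colours.
- A **cost function** $c$ assigns to each type a value in $\{0,1,\infty\}$. The cost of a partition is the total cost of its sets.
- An **$f$-exchange** replaces at most $f$ sets by an $s$-partition of their union into the same number of sets.

Theorem 1 will show that $f$-exchanges suffice to reach minimum cost, for a constant $f(d,s)$.

**Example 1** Give weights $2,1,0$ to the edges of the three perfect matchings of $K_4$. Replace every edge by $p$ parallel copies, where $p$ is odd, and take the graphic matroid with $m=2p$. Every set of a feasible partition is a spanning tree, and the average weight is $3$. The trees of weight $3$ are the stars. Taking each star $p/2$ times gives a fractional partition of value $3$. An integral one would need star multiplicities with $x_u+x_v=p$ for all $u\ne v$, which is impossible. Hence $C^*\ge4$. The case $p=1$ is the obstruction discussed by Akrami *et al*. (2025).

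Fix $\delta$ and $\varepsilon$, where $a=1/\varepsilon\ge3$ is an integer. Define, in this order,
$$\eta=\frac{\varepsilon\delta}{4},\qquad t=\Big\lceil\frac{2(a+1)}{\delta}\Big\rceil+a,\qquad s_0=t+a,\qquad s=2a+2s_0,$$
$$f=f(as+1,s),\qquad \gamma=\frac{\eta}{2(f+1)\,[1+(2a+1)(s_0+1)]}.\tag{3}$$
A set is **short** if it has at most $s_0$ elements. Two further constants, $m_0$ and $\theta$, depend only on $\varepsilon$ and $\delta$. They are fixed in Lemmas 2 and 4.

Algorithm S is as follows. Its subroutines are given in Remarks 1–3.

**Step 0:** For each $T=(1+\varepsilon)^i\max_e w(e)$, $0\le i\le\lceil\log_{1+\varepsilon}n\rceil$, with $w(E)\le mT$, make the following trial. Divide the weights by $T$. Let $L$ be the set of elements of weight more than $\varepsilon$, and let $N=E\setminus L$. Round the weights in $L$ down to multiples of $\varepsilon^2$, and let $L_u=\{e\in L:w(e)=u\varepsilon^2\}$ for $a\le u\le a^2$. If $m<m_0$, run Step 1. Otherwise run Steps 2 and 3.

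Attempts that cannot be completed are abandoned. The algorithm returns the best feasible partition found, or an arbitrary feasible partition if none is found.

**Step 1** (Few subsets)

Step 1.1: Apply Remark 1 with $Y=E$, $X=\{e:w(e)>\theta\}$, $k=(1-\delta)m$, $k'=(1-\delta/2)m$ and $k_0=m$, obtaining $F$. Run Steps 1.2 and 1.3 for every partition $K_1,\dots,K_m$ of $F$ into independent sets.

Step 1.2: Let $M_i$ be the restriction of $M/K_i$ to $E\setminus F$. Find $x_i\in Q(M_i)$ with $\sum_i x_i=\mathbf 1_{E\setminus F}$ and $w(x_i)\le1-w(K_i)$. Round these vectors by Remark 2, with the $m$ weights as functions and $\kappa=\varepsilon/m$.

Step 1.3: Insert the uncovered elements one at a time by Remark 3. Then add $K_i$ to the $i$th set.

For Step 2, a **pattern** $j$ consists of a label, long or short, and nonnegative integers $\alpha_{ju}$ with $\sum_u\alpha_{ju}u\varepsilon^2\le1$. Put
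$$\beta_j=1+\varepsilon-\sum_u\alpha_{ju}u\varepsilon^2\ \ge\ \varepsilon .$$
Let $M^j$ be $M$ for a long pattern, and the truncation of $M$ to rank at most $s_0$ for a short pattern. Let $J$ be the number of patterns, and put $h=J(a^2+1)$, $\xi=\gamma/(8J)$ and $\Delta=\lceil\xi m\rceil$.

**Step 2** (A partition with slightly too many sets)

Step 2.1: By enumeration and linear programming, find integers $k_j\ge0$ and vectors $y_j\in k_jQ(M^j)$ such that
$$\begin{gathered}\sum_j y_j=\mathbf 1_E,\qquad y_j(L_u)\le k_j\alpha_{ju},\qquad w(y_j|_N)\le k_j\beta_j,\\ \sum_jk_j\le m+J,\qquad \sum_{j\text{ short}}k_j\ge\eta m.\end{gathered}\tag{4}$$

Step 2.2: Each $y_j$ lies in the independence polytope of the $k_j$-fold union of $M^j$. Round these vectors to sets $Y_j$ by Remark 2, with the functions $|Y_j\cap L_u|$ and $w(Y_j\cap N)$ and with $\kappa=\xi\varepsilon/h$. Remove from $Y_j\cap L_u$ any elements in excess of $k_j\alpha_{ju}$. Make every removed or uncovered element a singleton set.

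Step 2.3: For each $j$, put $k=k_j+\Delta$ and $k'=k+2\Delta$, and do the following.

1. Apply Remark 1 to $M^j$ with $Y=Y_j$, $X=Y_j\cap L$ and $k_0=0$, obtaining $F$.
2. Cut $F\cap L_u$ into at most $\alpha_{ju}$ blocks of size at most $k$. Sort $F\cap N$ by nonincreasing weight and cut it into consecutive blocks of size $k$, the last possibly smaller.
3. By (T2), partition $F$ into $k'$ independent sets of $M^j$, each meeting every block at most once.
4. By (T1), partition $Y_j\setminus F$ into $k'$ independent sets of $M^j/F$. Unite the sets of the two partitions in pairs.

Denote all the resulting sets, including the singletons and the empty sets, by $I_1,\dots,I_{m'}$. If $m'\le m$, pad with empty sets and stop.

**Step 3** (Exchange and absorption)

Step 3.1: Let $\mathcal R$ be the family of short sets $I_i$. Let $A$ consist of the elements spanned by at least half of the members of $\mathcal R$. Put $V=L\cup A$. Colour each element of $V$ by its weight rounded down to a multiple of $\varepsilon/s$. The empty type has cost $0$. A nonempty type has cost $1$ if its rounded weight is at most $1+3\varepsilon$, and cost $\infty$ otherwise.

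Step 3.2: Start with $K_i=I_i\cap V$. Apply cost-reducing $f$-exchanges until the cost is at most $m$. Then delete $m'-m$ indices with $K_i=\varnothing$. Call an index **disturbed** if it was deleted or took part in an exchange. Keep $I_i$ for each undisturbed index, and keep only $K_i$ for each remaining disturbed index.

Step 3.3: For each disturbed $i$, cut $I_i\setminus V$ into at most $2a+1$ pieces of weight at most $2\varepsilon$. For each piece $Z$, take an unused, undisturbed $R\in\mathcal R$ and extend it to a maximal independent subset of $R\cup Z$. Put each remaining element of $Z$ into a further unused, undisturbed member of $\mathcal R$ that does not span it.

The three subroutines run in polynomial time.

**Remark 1** Let $X\subseteq Y$ and $0\le k<k'$. Suppose that $|S|\le k\,r(S)+k_0$ for all $S\subseteq Y$. Then we can find $F$ with $X\subseteq F\subseteq Y$ such that
$$r(F)\le\frac{k'|X|+k_0}{k'-k},\qquad |S|\le k'\,r_{M/F}(S)\quad\text{for all }S\subseteq Y\setminus F.$$

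**Proof** Minimize the submodular function $k'r(F)-|F|$ over $X\subseteq F\subseteq Y$. Comparing $F$ with $F\cup S$ gives the second inequality. Comparing it with $X$ gives $(k'-k)r(F)-k_0\le k'r(F)-|F|\le k'|X|$. ∎

The next remark is a variant of known rounding arguments (Grandoni *et al*., 2014; Linhares *et al*., 2020; Balasubramanian *et al*., 2026).

**Remark 2** Let $M_1,\dots,M_q$ be matroids on $E'$, and let $x_j\in Q(M_j)$ sum to $\mathbf 1_{E'}$. Regard $x=(x_j)$ as a vector on $\Omega=\{1,\dots,q\}\times E'$. Let at most $h$ nonnegative additive functions $\varphi_\nu$ on $\Omega$ and a number $\kappa>0$ be given. Then we can find disjoint sets $Y_j$, independent in $M_j$, that cover all but at most $6h+2h^2/\kappa$ elements. Their union $Y=\bigcup_j\{j\}\times Y_j$ satisfies
$$\varphi_\nu(Y)\le\varphi_\nu(x)+\kappa\,\varphi_\nu(\Omega)\qquad\text{for all }\nu .$$

**Proof** Replace $x$ by a vertex of the polytope of all such fractional partitions on which no $\varphi_\nu$ exceeds its present value. In $M_1\oplus\dots\oplus M_q$, delete the coordinates equal to $0$, and select and contract those equal to $1$. Let $Z$ be the set of remaining coordinates.

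By uncrossing, the tight rank constraints on $Z$ are spanned by those of a chain $\varnothing=T_0\subset T_1\subset\dots\subset T_p$. Call each $T_i\setminus T_{i-1}$ a *layer*. Call each nonempty set of the form $Z\cap(\{1,\dots,q\}\times\{e\})$ a *star*, and let $p'$ be the number of stars. Every layer and star has a positive integer $x$-sum, so it has at least two members. Since $x$ is a vertex, $|Z|\le p+p'+h$. Therefore
$$|Z\setminus T_p|+\sum_{W\text{ a layer or star}}(|W|-2)=2(|Z|-p-p')\le2h .$$
Thus all but at most $6h$ coordinates lie in both a layer and a star of size two. Discard the others.

Join two remaining coordinates if they form a layer or a star. The resulting graph is a union of two matchings, so it consists of paths and even cycles. The $x$-values at the ends of each edge sum to $1$.

Give a coordinate $z$ the mass $\sum_\nu\varphi_\nu(z)/\varphi_\nu(\Omega)$, omitting zero functions. The total mass is at most $h$. Discard one vertex of each cycle of mass above $\kappa/h$. Then walk along each path, discarding a vertex and restarting the count whenever the accumulated mass exceeds $\kappa/h$. This discards at most $2h^2/\kappa$ vertices and leaves components of mass at most $\kappa/h$. Remove every star that contains a discarded coordinate. The corresponding elements remain uncovered.

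Selecting one side of each remaining bipartite component covers every remaining star once. It also takes at most one coordinate from each layer. A coordinate of the $i$th layer is not spanned by $T_{i-1}$, because it is positive and $T_{i-1}$ is tight. Hence every such selection is independent.

On each component, $x$ is a convex combination of the two sides. Pass to a vertex of the set of coefficient vectors that increase no $\varphi_\nu$. At most $h$ coefficients remain fractional. Rounding them arbitrarily increases $\varphi_\nu$ by at most $\kappa\varphi_\nu(\Omega)$. ∎

**Remark 3** Let $M_1,\dots,M_m$ be matroids on $E'$ with $\sum_i r_i(S)\ge(1+2\zeta)|S|$ for all $S$, where $\zeta>0$. Suppose that every weight is at most $\theta$ and that $w(E')\le m$. Given disjoint sets $Y_i$ independent in $M_i$, we can insert any uncovered element $e$ by moving elements of total weight at most $\theta+C_\zeta\sqrt{\theta m}$. Here $C_\zeta$ depends only on $\zeta$.

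**Proof** Use the exchange digraph of matroid partitioning. It has an arc $z\to z'$ if, for some $i$, we have $z\notin Y_i$ and $z'\in Y_i$ lies on the circuit of $M_i$ in $Y_i+z$. Call $z$ a sink if $Y_i+z$ is independent for some $i$ with $z\notin Y_i$.

Take a path from $e$ to a sink of minimum vertex weight and, subject to this, with fewest vertices. It has no shortcut and no earlier sink, so the usual augmentation along it is valid. It remains to show that a light path exists.

Let $R(\lambda)$ be the set reachable from $e$ by paths of weight at most $\lambda$, not counting $e$. Suppose that $R=R(\lambda)$ contains no sink, and let $\Gamma$ consist of $R$ and its out-neighbours. Then $Y_i\cap\Gamma$ spans $R$ in $M_i$, so
$$|\Gamma|\ge\sum_i r_i(R)\ge(1+2\zeta)|R|.$$
At most $\zeta|R|$ elements weigh more than $\tau=\min\{\theta,\ m/(\zeta|R|)\}$. Hence $|R(\lambda+\tau)|\ge(1+\zeta)|R|$. Moreover, $\tau\le\sqrt{\theta m/(\zeta|R|)}$. Starting from $\lambda=0$, we must therefore reach a sink with
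$$\lambda\le\sqrt{\theta m/\zeta}\ \sum_{i\ge0}(1+\zeta)^{-i/2}.\qquad∎$$

## ESTIMATION OF THE WORST RATIO FOR ALGORITHM S

We begin with the exchange theorem, which needs no margin.

**Theorem 1** For all positive integers $d$ and $s$ there is a constant $f=f(d,s)$ with the following property. Let $P$ and $P^*$ be $s$-partitions of a $d$-coloured set $V$ in any matroid, with the same number of sets. If $c(P^*)<c(P)<\infty$, then some $f$-exchange reduces the cost of $P$.

**Proof** Choose $P^*$, among the partitions cheaper than $P$, to share as many sets with $P$ as possible, counted with multiplicity. Delete the shared sets from both. It suffices to show that now $|P|\le f$. Put
$$g=(d+1)^s(s+1)^{s^2},\qquad D=gs+2,\qquad b=(2sD+1)^D,$$
$$q=s^2b+sb,\qquad z=(b+1)^g(2b+1),\qquad f=b\,[\,sb+(b+1)(gq+sz)\,].$$
Suppose that $|P|>f$. We will construct a partition cheaper than $P$ that contains a set of $P$, a contradiction. We may restrict the matroid to $V$ and truncate it to rank at most $s$.

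*(1) Rich classes.* Write each set of $P^*$ as a tuple ordered by colour. A *class* is a nonempty family $\mathcal C$ of these tuples, all of one type and hence of one length $\ell$. Let $F_p$ be the closure of the set of their $p$th entries. The *height* of $\mathcal C$ is $\sum_p r(F_p)\le s^2$.

Call $\mathcal C$ *rich* if, for every choice of flats $G_p\subsetneq F_p$ ($1\le p\le\ell$), more than $q$ tuples $H\in\mathcal C$ satisfy $H_p\notin G_p$ for all $p$.

Start with one class for each type occurring in $P^*$. There are at most $(d+1)^s$ of them. If a class is not rich, take witnessing flats $G_p$ and set aside the at most $q$ tuples that avoid all of them. Split the other tuples according to the first $p$ with $H_p\in G_p$. This gives at most $s$ classes, each of smaller height.

Repeat until all classes are rich. At most $g$ classes are ever formed. Thus $P^*$ consists of at most $g$ rich classes and at most $gq$ tuples set aside.

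*(2) Small relations.* The *role* of an element is $(\mathcal C,p)$ if it is the $p$th entry of a tuple of the rich class $\mathcal C$. All elements of tuples set aside share one further role. For a set $K$, let $v(K)\in\mathbb Z^D$ count the elements of $K$ of each role, with a last coordinate equal to $1$.

A *relation* is a pair of nonempty subfamilies $\mathcal I\subseteq P$ and $\mathcal I^*\subseteq P^*$ with equal sums of $v$. In particular, $|\mathcal I|=|\mathcal I^*|$, and $(P,P^*)$ is a relation.

A relation with $|\mathcal I|>b$ splits into two relations. To see this, pair its sets arbitrarily. The differences $v(K)-v(K^*)$ have maximum norm at most $s$ and sum to zero. By the Steinitz lemma (Grinberg and Sevastyanov, 1980), they can be ordered so that all partial sums have norm at most $sD$. Two of these partial sums coincide, which gives the splitting.

So $(P,P^*)$ splits into at least $|P|/b$ relations of size at most $b$. At most $gq$ of them contain a tuple set aside. Call the others *regular*.

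The *gain* of a relation is the integer $c(\mathcal I)-c(\mathcal I^*)\in[-b,b]$. The gains sum to $\Gamma=c(P)-c(P^*)>0$. The *shape* of a regular relation records its gain and the number of tuples it takes from each class. There are at most $z$ shapes.

We choose $s$ regular relations of one shape whose total gain is less than $\Gamma$. If a shape of nonpositive gain occurs $s$ times, we take that shape. Otherwise all but at most $gq+sz$ relations have gain at least $1$, so
$$\Gamma\ge|P|/b-(b+1)(gq+sz)>sb.$$
In that case we take any shape that occurs $s$ times. One exists because there are more than $sz$ regular relations.

Let $(\mathcal I,\mathcal I^*)$ be the union of the chosen relations. Then $|\mathcal I|\le sb$, and $\mathcal I^*$ takes $n_{\mathcal C}$ tuples from each class $\mathcal C$, where $n_{\mathcal C}=0$ or $n_{\mathcal C}\ge s$.

*(3) Inserting $\mathcal I$ into $P^*$.* Let $U$ be the union of the sets in $\mathcal I$. It has exactly $n_{\mathcal C}$ elements of each role $(\mathcal C,p)$, and no other elements.

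Fix a class $\mathcal C$ with $n_{\mathcal C}>0$. If its tuples are empty, simply delete $n_{\mathcal C}$ of them. Otherwise form a bipartite graph on the positions and the tuples of $\mathcal C$, joining $p$ to a tuple whose $p$th entry lies in $U$. Every position has degree $n_{\mathcal C}$, and every tuple has degree at most $s\le n_{\mathcal C}$. By König's edge-colouring theorem, the edges split into $n_{\mathcal C}$ matchings, each covering all positions.

Process the matchings one at a time. A matching specifies elements $e_1,\dots,e_\ell\in U$, where $e_p$ is the $p$th entry of a current tuple $C^p$, and these tuples are distinct. Put
$$G_p=F_p\cap\sigma(C^p-e_p),$$
where $F_p$ is the flat of the original rich class. Since $C^p$ is independent, $e_p\in F_p\setminus G_p$. So $G_p$ is a proper subflat of $F_p$.

At most $s^2b$ original tuples meet $U$, and at most $sb$ have been deleted. By richness, $\mathcal C$ has a tuple $H$ of neither kind with $H_p\notin G_p$ for all $p$. As $H_p\in F_p$, the set $C^p-e_p+H_p$ is independent. It has the same type as $C^p$. Make these $\ell$ replacements and delete $H$.

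When all classes have been treated, exactly the elements of $U$ are uncovered. The deleted tuples have the same types as those of $\mathcal I^*$, and every other tuple has kept its type. Adding the sets of $\mathcal I$ gives an $s$-partition with the original number of sets and with cost
$$c(P^*)+c(\mathcal I)-c(\mathcal I^*)<c(P^*)+\Gamma=c(P).$$
It contains sets of $P$, which is the required contradiction. ∎

In Lemmas 1–4 we assume Eq.(2) and consider a trial with $T\ge C^*$. After scaling and rounding, there is a feasible partition $I_1^*,\dots,I_m^*$ with all weights at most $1$. In particular, $w(E)\le m$ and $|L|\le am$. We first show that the margin yields many short sets.

**Lemma 1** The system in Eq.(4) has a solution.

**Proof** Put $K_i=I_i^*\cap L$ and $N_i=I_i^*\cap N$, so that $|K_i|\le a$. Consider the polymatroids on $N$
$$Q_i=\{x\in Q((M/K_i)|N):\ x\le\mathbf 1_{N_i}+(\varepsilon/m)\mathbf 1_N\},$$
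$$Q_i'=\{x:\ 0\le x\le\mathbf 1_{N_i},\ x(N)\le t\}.$$
We claim that there are $x_i\in Q_i$ and $x_i'\in Q_i'$ with
$$\sum_i\big[(1-\eta)x_i+\eta x_i'\big]=\mathbf 1_N.$$

Fix $S\subseteq N$. Put $n_i=|S\cap N_i|$ and $G=\sum_i\big(\max_{x\in Q_i}x(S)-n_i\big)$. The rank function of a sum of polymatroids is the sum of their rank functions. The claim therefore follows if
$$(1-\eta)G\ge\eta\sum_i(n_i-t)^+.\tag{5}$$

Let $Z_\nu\subseteq S$ be independent sets with coefficients $\lambda_\nu\ge0$ such that $\sum\lambda_\nu\le1$ and $\sum\lambda_\nu\mathbf 1_{Z_\nu}\le(\varepsilon/m)\mathbf 1_S$. The independent set $K_i\cup(S\cap N_i)$ can be augmented by at least $(|Z_\nu|-n_i-a)^+$ elements of $Z_\nu$. Averaging these augmentations gives a point of $Q_i$. Hence
$$G\ge\sum_i\sum_\nu\lambda_\nu(|Z_\nu|-n_i-a)^+.\tag{6}$$

If $|S|\le2(a+1)m/\delta$, take $Z_\nu=S\cap N_\nu$ and $\lambda_\nu=\varepsilon/m$. By convexity,
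$$G\ge\varepsilon\sum_\nu(n_\nu-|S|/m-a)^+\ge\varepsilon\sum_\nu(n_\nu-t)^+.$$

Otherwise, maximize $y(S)$ over the vectors $y\in Q(M|S)$ with all coordinates at most $1/((1-\delta)m)$. By Eq.(2),
$$y(S)=\min_{S'\subseteq S}\Big[r(S')+\frac{|S\setminus S'|}{(1-\delta)m}\Big]\ge\frac{|S|-m}{(1-\delta)m}.$$
Write $y$ as a convex combination of independent sets and multiply the coefficients by $\varepsilon(1-\delta)$. Then Eq.(6) gives
$$G\ge\varepsilon(1-\delta)\big[m\,y(S)-|S|-am\big]\ge\varepsilon\big[\delta|S|-(a+1)m\big]\ge\frac{\varepsilon\delta}{2}|S|.$$
In both cases $G\ge2\eta\sum_i(n_i-t)^+$. Since $\eta\le1/2$, Eq.(5) follows.

For each $i$, consider the two patterns with counts $|K_i\cap L_u|$. Give the long one the vector $\mathbf 1_{K_i}+x_i$ with multiplicity $1-\eta$. Give the short one $\mathbf 1_{K_i}+x_i'$ with multiplicity $\eta$. Both vectors lie in $Q(M)$, and the second has coordinate sum at most $a+t=s_0$. Their weights on $N$ are at most $w(N_i)+\varepsilon\le\beta_j$.

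Let $y_j$ be the total vector given to pattern $j$, and let $k_j$ be its total multiplicity, rounded up. Then Eq.(4) holds. ∎

**Lemma 2** There is a constant $m_0$ such that, for $m\ge m_0$, Step 2 finds with probability at least $1/2$ a partition of $E$ into $m'\le(1+\gamma)m$ independent sets. Each weighs at most $1+3\varepsilon$, and at least $\eta m$ of them are short.

**Proof** By Remark 2, Step 2.2 leaves at most a constant number $B$ of elements uncovered. It removes at most $h\kappa am=\xi m$ further elements. Moreover,
$$w(Y_j\cap N)\le k_j\beta_j+\kappa m\le(k_j+\Delta)\beta_j=k\beta_j .$$

For large $m$ we have $\xi m\le k\le2m$ and $k'\le4m$. Remark 1 then gives $|F|\le k\,r_{M^j}(F)\le4am^2/\xi$. So (T2) applies to $M^j|F$ and the partition matroid of the blocks once $m$ exceeds a constant. It uses at most $(1+\xi)k\le k'$ sets. Its output can be checked, so repetition makes all $J$ calls succeed with probability at least $1/2$.

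By Remark 1 and Edmonds' condition, (T1) applies to $Y_j\setminus F$. The united sets are independent in $M^j$. In particular, the short patterns produce at least $\eta m$ short sets.

An element in a block of $F\cap N$ other than the first weighs at most the average weight in the preceding block. Hence a united set weighs at most
$$\sum_u\alpha_{ju}u\varepsilon^2+\Big(\varepsilon+\frac{w(F\cap N)}{k}\Big)+\Big(\varepsilon+\frac{w(Y_j\setminus F)}{k'}\Big)\le1+3\varepsilon .$$
The singletons weigh at most $1$. Finally,
$$m'\le m+J+3J\Delta+\xi m+B\le m+\gamma m/2+4J+B,$$
which is at most $(1+\gamma)m$ for large $m$. ∎

**Lemma 3** Given a partition as in Lemma 2 with $m'>m$, Step 3 produces a partition of $E$ into exactly $m$ independent sets, each of weight at most $1+5\varepsilon$.

**Proof** Each element of a basis of $A$ is spanned by at least half of the members of $\mathcal R$. So some member spans at least half of this basis, and $r(A)\le2s_0$. An independent set of weight at most $2$ therefore meets $V$ in at most $2a+2s_0=s$ elements. There are at most $as+1$ colours.

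The sets $I_i\cap V$ form an $s$-partition of cost at most $m'$. The sets $I_i^*\cap V$, together with $m'-m$ empty sets, form one of cost at most $m$. By Theorem 1, Step 3.2 ends after at most $\gamma m$ exchanges, and at least $m'-m$ of the sets $K_i$ are then empty. At most $(f+1)\gamma m$ indices are disturbed. Every $K_i$ has finite cost, so
$$w(K_i)\le1+3\varepsilon+s\cdot\varepsilon/s=1+4\varepsilon.$$

A set $I_i\setminus V$ weighs at most $2$, and each of its elements weighs at most $\varepsilon$. Closing a piece as soon as its weight reaches $\varepsilon$ gives the pieces required in Step 3.3. Each piece $Z$ is independent, so extending $R$ leaves at most $|R|\le s_0$ elements of $Z$.

By Eq.(3), the number of members of $\mathcal R$ that are disturbed or ever used is at most
$$(f+1)\gamma m\,[1+(2a+1)(s_0+1)]=\eta m/2\le|\mathcal R|/2.$$
Every leftover element lies outside $A$, so more than $|\mathcal R|/2$ members do not span it. Hence a suitable member is always available. Each member is used at most once and gains weight at most $2\varepsilon$. ∎

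**Lemma 4** If $m<m_0$ and $\theta$ is a sufficiently small constant, Step 1 finds in polynomial time a feasible partition with all weights at most $1+2\varepsilon$.

**Proof** Since $|X|\le m/\theta$, Remark 1 bounds $r(F)$ by a constant. Hence $|F|\le m\,r(F)$ is bounded too, and the enumeration has constant size.

For the choice $K_i=I_i^*\cap F$, the linear program of Step 1.2 is feasible. After rounding, each set together with $K_i$ weighs at most $1+\varepsilon$. At most $B'=6m_0+2m_0^3/\varepsilon$ elements are uncovered, and this bound does not depend on $\theta$.

For $S\subseteq E\setminus F$, Remark 1 gives
$$\sum_i r_i(S)\ge m\,r_{M/F}(S)\ge(1+\delta/2)|S|.$$
So Remark 3 applies with $\zeta=\delta/4$. Choose $\theta$ such that $B'(\theta+C_\zeta\sqrt{\theta m_0})\le\varepsilon$. Then all the insertions together add at most $\varepsilon$ to any set. ∎

Let $C^{\mathrm S}$ denote the value returned by Algorithm S. We can now prove the main theorem.

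**Theorem 2** Fix $0<\delta<1$ and $\varepsilon=1/a$ with $a\ge3$ an integer. For every matroid given by an independence oracle and every feasible instance with margin $\delta$, Algorithm S returns a feasible partition in polynomial time. With probability at least $1/2$,
$$\frac{C^{\mathrm S}}{C^*}\le(1+\varepsilon)^2(1+5\varepsilon).$$
Thus MMP has a randomized PTAS on the instances with any fixed margin.

**Proof** Some trial has $C^*\le T\le(1+\varepsilon)C^*$. By Lemmas 1–4, it yields with probability at least $1/2$ a feasible partition whose rounded weights are at most $1+5\varepsilon$. Undoing the rounding multiplies weights by at most $1+\varepsilon$.

There are $m^{O(J)}$ choices of the integers $k_j$, and each linear program has a polynomial-time separation routine. An improving $f$-exchange is found by trying all choices of at most $f$ sets. So the running time is polynomial for fixed $\varepsilon$ and $\delta$. ∎

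For two classes of matroids we can also handle the max-min objective. Part (a) below follows from Theorem 1, while part (b) combines known tools.

**Theorem 3** Both MMP and the problem of maximizing the weight of the lightest set have

(a) a deterministic PTAS on matroids of bounded rank;

(b) a randomized PTAS on gammoids given by a digraph, with no margin assumed.

**Proof** Guess a value $T$ within a factor $1+\varepsilon$ of the optimum, from above for min-max and from below for max-min. A zero optimum is trivial. Scale to $T=1$ and cap all weights at $1$.

(a) Let $s=r(E)$. Colour each element by its weight rounded down to a multiple of $\varepsilon/s$. Give cost $1$ to the types of rounded weight above $1$ (min-max) or below $1-\varepsilon$ (max-min), and cost $0$ to the others. An optimal partition has cost $0$. By Theorem 1, at most $m$ exchanges turn any feasible partition into one of cost $0$. Its weights are at most $1+\varepsilon$, or at least $1-\varepsilon$, respectively.

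(b) Round the weights in $L$ as in Step 0, and round those in $N$ down to multiples of $\varepsilon/n$. Classify the sets $I$ of an optimal partition by the vector $(\min\{a,|I\cap L_u|\})_u$. For each class, guess the number $k_j$ of its sets. For their union $Y_j$, also guess the numbers $|Y_j\cap L_u|$ and $w(Y_j\cap N)$. There are polynomially many guesses.

A feasible partition is a common basis of two matroids on $\{1,\dots,m\}\times E$: a partition matroid, and the direct sum of $m$ copies of $M$ truncated to rank $n$. Linear representations of these can be computed in randomized polynomial time (Marx, 2009). The guessed totals can be encoded as one polynomially bounded integer weight. A common basis of two linear matroids with such a prescribed weight can be found in randomized polynomial time (Camerini *et al*., 1992). We thus obtain a feasible partition whose unions $Y_j$ have the guessed totals.

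Cut each $Y_j\cap L_u$, and the sorted set $Y_j\cap N$, into consecutive blocks of size $k_j$, the last possibly smaller. We repartition $Y_j$ into $k_j$ independent sets that meet each block at most once, following Davies and McDiarmid (1976).

Suppose that $I$ has two elements of some block. Then another set $I'$ has none. A gammoid is a contraction of a transversal matroid. Extend $I$ and $I'$ to bases of $M|(I\cup I')$ and compare their matchings. The alternating paths give disjoint pairs in $I\cup I'$ such that every subset containing no pair is independent. Also pair the elements of $I\cup I'$ within each block, leaving at most one unpaired. A 2-colouring of the union of the two pairings gives two independent sets that split every block as evenly as possible. This reduces the sum of the squared intersection sizes, so the process ends in polynomial time.

Each resulting set meets every full block exactly once. Its weight in $N$ is therefore within $\varepsilon$ of the class average. If the optimal sets of the class have equal counts in every $L_u$, the new sets have these same counts, so their total weights are within $\varepsilon$ of the class average. Otherwise the objective is max-min, and every new set has at least $a$ elements of some $L_u$, hence weight at least $1$. In all cases the error is $O(\varepsilon)$. ∎

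## CONCLUSION

We have shown that the min-max partitioning problem with an arbitrary matroid constraint has a randomized approximation scheme whenever the instance has a fixed margin. Linear programming gives a partition with slightly too many sets. Exchanges of bounded size then remove the surplus exactly, and short sets absorb the displaced light elements. The exponent of the running time grows very quickly with $1/\varepsilon$ and $1/\delta$.

We have not settled the problem for general matroids without a margin. A typical open case is the partition of a graph with many vertices into $m$ spanning trees, where no set can be short. The max-min problem is settled here only for bounded rank and for gammoids.
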